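# Three Stations Are Enough: The Limits of Exact Age-Optimal Target Wake Time Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Target Wake Time (TWT) schedule gives each Wi-Fi station strictly periodic service periods that overlap no others. Wang, Sheng and Zhang posed the problem of choosing the periods to minimize weighted Age of Information under energy budgets. They solved two stations in pseudo-polynomial time and left exact solutions for more stations open. We determine how far exact optimization extends, for given service durations and inputs written in binary. The problem is NP-complete for **three** stations, even with equal weights and an arbitrarily small total duty budget. Without energy constraints it is NP-complete for **four** stations. Both counts are sharp unless P = NP: we solve two stations in logarithmically many arithmetic operations, and three stations without energy constraints in closed form. The reductions are deterministic and rest on the fact that three nearly prescribed periods can coexist only if they solve a quadratic congruence. They need very large numbers: for any fixed number of stations, we give a polynomial-time exact algorithm when the weight ratios and inverse duty budgets are polynomially bounded.

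**Index Terms**—Age of Information; Target Wake Time; periodic scheduling; NP-completeness; quadratic congruences

## I. Introduction

A battery-powered sensor keeps its monitor up to date by waking, sending a sample and returning to sleep. Under Target Wake Time (TWT), it does so at exactly equal intervals agreed with the access point. Short intervals lower the Age of Information (AoI) [2] and long intervals save energy. The stations share one channel, so their service periods (SPs) must also never collide.

Wang, Sheng and Zhang [1] reduce this design problem to minimizing a weighted sum of periods. They give a constant-factor approximation for any number $N$ of stations and an exact algorithm for $N=2$, and they list exact solutions beyond $N=2$ as open. One might expect every fixed $N$ to be easy. Three stations have only three periods and two relative offsets, and for given periods there is a simple feasibility test [10].

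We show that choosing the three periods is already NP-hard, and we locate the boundary exactly (Table I). The results are:

- **Three stations** (Section V): NP-completeness with equal weights and arbitrarily small duty budgets. The excess of the optimum over the relaxation bound of [1] is NP-hard to approximate within $2^{L^{1-\varepsilon}}$, where $L$ is the input length. The construction also proves NP-hardness for three strictly periodic tasks with period ranges, and for three-product lot scheduling with equal lots at equal intervals.
- **Four stations without energy floors** (Section VI): NP-completeness, now with unequal weights. One long SP imposes floors on the other stations, and its own period penalizes a long hyperperiod.
- **Matching algorithms** (Section VII): three candidate schedules contain an optimum for two stations. Seven contain an optimum for three stations without energy constraints. Every fixed $N$ has a pseudo-polynomial exact algorithm.

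**Table I. Complexity of exact TWT scheduling.**

| | $N=2$ | $N=3$ | fixed $N\ge4$ |
|---|---|---|---|
| Arbitrary budgets | polynomial (Thm. 3) | NP-complete (Thm. 1) | NP-complete (Thm. 1) |
| No energy constraint | polynomial (Thm. 3) | closed form (Thm. 4) | NP-complete (Thm. 2) |

## II. Related Work

**AoI and TWT.** The closest work is [1], whose model we adopt. Its approximation ratios are $6/\ln2$ in general and $4/\ln2$ under a granularity assumption. Its two-station algorithm enumerates the denominators of the period ratio up to a bound $Q$, which can be exponential in the input length. Our two-station algorithm starts from the same feasibility condition and removes the enumeration.

**Periodic scheduling.** The gcd test for two strictly periodic tasks is due to Korst et al. [3]. Feasibility with prescribed periods is strongly NP-hard [4], and it remains hard for unit-length tasks [5], [6]. Perfectly periodic scheduling allows the periods to be adjusted and gives approximation guarantees [7]. The pinwheel problem, which only bounds the time between executions, was recently shown to be NP-hard [8], and strongly so at density one [9]. In all these hardness proofs the number of tasks grows with the input. For three products with given lot sizes, Glass [10] gives a constructive feasibility test.

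**Hardness with few variables.** Schulz and Telha [11] show that two-item joint replenishment with integer periods is as hard as factoring, and that one variant is NP-complete under randomized reductions. That problem rewards coinciding events and has no collision constraint. Our periods are real, and our two-station case is easy.

The encoding of a subset by the roots of a quadratic congruence modulo a product of prime powers is due to Manders and Adleman [12]; see also [13]. Lemma 3 is a gap version of their idea. Our contribution is to make three or four collision-free periodic tasks enforce such a congruence. We know of no earlier NP-hardness result for selecting the periods of a constant number of strictly periodic tasks on one machine.

## III. System Model

Station $i$ has a given SP duration $d_i>0$. A schedule assigns it a real period $T_i$ and a real offset $\phi_i$. Its SPs are the intervals $[\phi_i+kT_i,\ \phi_i+kT_i+d_i)$ for $k=0,1,\dots$

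**Energy.** A duty budget $\rho_i\in(0,1]$ imposes the floor $T_i\ge m_i:=d_i/\rho_i$. A schedule is *feasible* if it respects the floors and its SPs are pairwise disjoint. Setting every $\rho_i=1$ removes the energy constraints. We write $\rho_{\min}=\min_i\rho_i$.

**Objective.** By [1, Prop. 1], weighted average AoI equals a constant plus
$$J(T)=\sum_i a_iT_i,\qquad a_i=w_i(1/p_i-1/2),$$
where $w_i$ is the AoI weight and $p_i$ the per-SP success probability. Peak AoI has the same form with $a_i=w_i/p_i$. Any positive coefficients can be realized with reliable channels, so we simply call the $a_i$ weights.

Let OPT be the least feasible cost. The relaxation bound of [1] is
$$J^*=\min\Big\{J(T):\ \sum_i d_i/T_i\le1,\ \ T_i\ge\max(m_i,\max_kd_k)\Big\}.$$

**Scope.** The data are positive rationals in binary, of total length $L$. The decision problem asks whether $\mathrm{OPT}\le B$ for a given rational $B$. It belongs to NP by Theorem 5. Our lower bounds concern OPT itself and the excess $\mathrm{OPT}-J^*$. They do not exclude good multiplicative approximations of OPT.

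## IV. Few-Station Structure

For positive reals, write $x\mid y$ if $y/x$ is an integer. Let $g_{ij}$ be the largest real number dividing both $T_i$ and $T_j$, with $g_{ij}=0$ if their ratio is irrational.

**Lemma 1 (pair test, after [3]).** *Stations $i\ne j$ never overlap if and only if $g_{ij}>0$ and*
$$d_i\le(\phi_j-\phi_i)\bmod g_{ij}\le g_{ij}-d_j.\tag{1}$$
*Consequently:*

*(a) If they never overlap, then $g_{ij}\ge d_i+d_j$.*

*(b) If they never overlap, then any integer combination of $T_i,T_j$ that lies in $(0,\,2(d_i+d_j))$ equals $g_{ij}$.*

*(c) The back-to-back offsets $\phi_i=d_1+\dots+d_{i-1}$ give disjoint SPs if $g_{ij}\ge d_i+\dots+d_j$ for all $i<j$.*

*Proof.* An overlap occurs exactly when a start of $j$ minus a start of $i$ lies in $(-d_j,d_i)$. These differences form the set $\phi_j-\phi_i+g_{ij}\mathbb Z$ if the period ratio is rational, and they are dense otherwise. This proves (1), and (a) and (c) follow. For (b), the combination is a positive multiple of $g_{ij}$ smaller than $2g_{ij}$. ∎

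The test is unchanged if the schedule is extended to all $k\in\mathbb Z$, which we assume from now on. Part (b) drives both reductions, because it turns an estimate into an exact divisibility.

**Lemma 2 (induced floor).** *Let $i,j,\ell$ be distinct stations in a feasible schedule with $T_i<d_i+d_j+d_\ell$. Then*
$$T_j\ge T_i+d_i+d_j\qquad\text{and}\qquad \frac1{T_j}+\frac1{T_\ell}\le\frac1{T_i}.$$

*Proof.* Every SP of $j$ or $\ell$ lies in a gap between consecutive SPs of $i$. No gap is long enough for one of each. A gap containing an SP of $\ell$, together with its two bounding SPs, is therefore an interval of length $T_i+d_i$ that $j$ avoids. Hence $T_j-d_j\ge T_i+d_i$.

In particular $T_j>T_i$, and symmetrically $T_\ell>T_i$. So each gap holds at most one SP of $j$ or $\ell$ in total. Comparing long-run rates gives the second inequality. ∎

**Example 1 (running).** Take $d=(2,3,15)$ and, for an integer $s$, the periods
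$$T_1=(s+1)(s+6),\qquad T_2=T_1-6,\qquad T_3=s(s+6).$$
At $s=20$ they are $(546,540,520)$, with $(g_{12},g_{23},g_{13})=(6,20,26)$. Lemma 1(c) gives disjoint SPs. At $s=19$ they are $(500,494,475)$, and $g_{12}=2$ makes a collision unavoidable. For all $s\ge18$, disjoint SPs exist exactly when $6\mid s(s+1)$.

## V. The Three-Station Problem

We reduce from Subset Sum [14]. Given positive integers $v_1,\dots,v_n$ and a target $1\le\tau<V:=1+\sum_jv_j$, it asks whether some subset sums to $\tau$.

**Lemma 3 (roots near a target).** *Given such an instance and an integer $\Gamma\ge1$, one can compute in polynomial time integers $K\ge2$, $c_0$, $\sigma_0$ and a rational $\Delta$ with the following properties. The modulus $K$ is a known product of powers of the first $n$ primes, and*
$$\gcd(c_0,K)=1,\qquad 1\le\Delta\le K/\Gamma,\qquad \log K=O(n\log(nV\Gamma)).$$
*Take any $c\equiv c_0$ and $\sigma\equiv\sigma_0\pmod K$, and call an integer $s$ a root if $K\mid s(cs+1)$. For a yes-instance, some root satisfies $|s-\sigma|\le\Delta$. For a no-instance, every root satisfies $|s-\sigma|>\Gamma\Delta$.*

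The proof is in Appendix A. Choose representatives $c\ge20K$ and $\sigma\ge4cK^2$, and put
$$M=cK,\qquad X=c\sigma+1.$$
Define target periods and durations by
$$P=(X^2,\ X^2-M,\ \sigma X),\qquad (d_1,d_2,d_3)=\Big(\frac M6,\ \frac{2M}3,\ \frac{2X}3\Big).\tag{2}$$

Example 1 examined one family of periods. The next lemma shows that, near $P$, *every* collision-free choice of real periods is governed by a congruence of that kind.

**Lemma 4 (rigidity).**

*(a) If a root satisfies $|s-\sigma|\le\Delta$, then some periods with $\|T-P\|_\infty\le2\Delta$ admit disjoint SPs. This remains true if each duration is increased by at most 1.*

*(b) Suppose three stations with $d_1>0$, $d_2\ge2M/3$ and $d_3\ge2X/3$ have disjoint SPs, and $\|T-P\|_\infty\le R\le K$. Then some root satisfies $|s-\sigma|\le2R$.*

*Sketch.* For (b), Lemma 1(b) identifies the three pairwise gcds as
$$x=T_1-cT_3,\qquad y=T_2-cT_3,\qquad z=T_1-T_2.$$
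Hence $s=T_3/x$ and $T_3/y$ are integers. Closeness to $P$ puts their difference at distance less than 1 from $K$, so it equals $K$. Then $T_1/z=(cs+1)(s+K)/K$, which is an integer only if $s$ is a root. Part (a) reverses these steps. Full proof: Appendix A. ∎

**Theorem 1 (three stations).** *Fix $N\ge3$ and $\varepsilon\in(0,1)$. The decision problem is NP-complete for $N$ stations, even if all $a_i=1$ and $\sum_i\rho_i\le\varepsilon$. Under the same restrictions, it is NP-hard to approximate $\mathrm{OPT}-J^*$ within a factor $2^{L^{1-\varepsilon}}$.*

*Proof.* Let $\gamma\ge1$ be an integer and apply Lemma 3 with $\Gamma=10N\gamma$. Take the least admissible $c$, and the least admissible $\sigma\ge2/\varepsilon$. Use (2), with station 1 split into $N-2$ stations, each of duration $M/(6(N-2))$ and target $P_1$. Give every station weight 1 and floor $m_i=P_i-2\Delta$.

Every floor is at least $\sigma X/2$, and the durations sum to at most $X$. Therefore $\sum_i\rho_i\le2/\sigma\le\varepsilon$ and $J^*=\sum_im_i$. Put $b=5N\Delta$.

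For a yes-instance, use Lemma 4(a) and place the pieces of station 1 consecutively inside its SP. The schedule is feasible and costs at most $J^*+4N\Delta\le J^*+b$.

Conversely, suppose a feasible schedule costs at most $J^*+\gamma b$. Then $0\le T_i-m_i\le\gamma b$, so $|T_i-P_i|\le\gamma b\le K$ for all $i$. Apply Lemma 4(b) to stations 2 and 3 and one piece of station 1. It gives a root within $2\gamma b=\Gamma\Delta$ of $\sigma$, so the Subset Sum instance is a yes-instance.

It is thus NP-hard to distinguish $\mathrm{OPT}-J^*\le b$ from $\mathrm{OPT}-J^*>\gamma b$. Taking $\gamma=1$ proves the first claim. For the second, let $\lambda$ be the length of the Subset Sum instance and take $\gamma=2^{\lambda^r}$ for a fixed integer $r>1/\varepsilon$. Then $L=O(\lambda^{r+1})$, so $\gamma\ge2^{L^{1-\varepsilon}}$ for large $\lambda$. ∎

**Remark 1 (integer clocks).** NP-hardness persists when periods and offsets must be integers. The periods built in Lemma 4(a) are integer multiples of one number $g$, with multipliers at most $X^2$ (Appendix A). Round $g$ up to a multiple of $1/U$, where $U=6(N-2)X^2$. No gcd decreases, and the cost grows by at most $N\le N\Delta$, which $b$ allows for. The durations and back-to-back offsets are already multiples of $1/U$. Now rescale time by $U$.

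**Remark 2 (running time).** Under the Exponential Time Hypothesis, three stations cannot be solved in time $2^{o(\sqrt L)}$. By sparsification [15], it suffices to consider 3-SAT with $t$ variables and $O(t)$ clauses. The textbook reduction to Subset Sum gives $O(t)$ numbers of $O(t)$ bits, and ours then gives $L=O(t^2)$.

**Corollary 1 (other objectives).** *The following problems are NP-hard.*

*(a) Given durations and period ranges for three strictly periodic non-preemptive tasks, decide whether they can share one processor.*

*(b) Minimize $\sum_i(f_i/T_i+h_iT_i)$ for three products on one machine, where product $i$ is made exactly every $T_i$ time units in an uninterrupted run of length $d_i+\mu_iT_i$, setup included. Here $f_i,h_i,d_i,\mu_i$ are given positive rationals.*

Problem (b) is economic lot scheduling with equal lots at equal intervals.

*Proof.* Use (2) with $\Gamma=14$. For (a), take the ranges $[P_i-2\Delta,P_i+2\Delta]$ and apply Lemmas 3 and 4.

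For (b), take $f_i=P_i^3$, $h_i=P_i$ and $\mu_i=1/(2X^2)$. Product $i$ then costs
$$2P_i^2+P_i(T_i-P_i)^2/T_i.$$
For a yes-instance, the periods of Lemma 4(a) satisfy $\mu_iT_i\le1$, so the runs fit. The second terms sum to at most $24\Delta^2$.

Conversely, each second term is convex, vanishes at $P_i$, and exceeds $24\Delta^2$ at $P_i\pm7\Delta$. A total of at most $24\Delta^2$ therefore forces $\|T-P\|_\infty\le7\Delta$. Lemma 4(b) then gives a root within $14\Delta$ of $\sigma$. ∎

## VI. The Problem Without Energy Floors

Theorem 1 uses the budgets to hold the periods near $P$. Without budgets, one long SP can do the same job. It forces $T_1\ge d_4+d_1$. If $T_1$ is close to this bound, Lemma 2 places a floor under $T_2$, and then under $T_3$.

The resulting periods are nearly equal, so the coefficient $c$ can no longer be stored in a period ratio. The periods turn out to be proportional to
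$$\big(u(u+M+1),\ \ (u+1)(u+M),\ \ (u+1)(u+M+1)\big),\qquad M\mid u(u+1).\tag{3}$$
With $M=cK$, the solutions $u=cs$ correspond to the roots $s$ of Lemma 3. There are also unwanted solutions, in which part of $c$ divides $u+1$.

The long station removes these. Its period must be a common multiple of the other three, and their least common multiple is $T_3\,u(u+M)/\gcd(u,M)$. Its age is therefore small only when $\gcd(u,M)$ is large.

**Example 2 (continued).** For $M=6$, both $u=20$ and $u=24$ satisfy (3). The periods are $(540,546,567)$ and $(744,750,775)$. Their hyperperiods are $147{,}420$ and $93{,}000$. The longer periods have the shorter hyperperiod, because $\gcd(24,6)=6$ while $\gcd(20,6)=2$.

To make every unwanted solution expensive, we choose a $c$ with no small coprime part.

**Lemma 5 (large prime powers).** *For every fixed $C\ge1$, one can compute in polynomial time an integer $c\ge2$ with $c\equiv c_0\pmod K$ such that each prime power in the factorization of $c$ exceeds $CK$.*

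*Proof.* Let $\pi_n$ be the $n$th prime. Let $\kappa$ be the least prime exceeding both $\pi_n$ and $\log_2(CK)$. The order $\Phi$ of the unit group modulo $K$ is known and has no prime factor above $\pi_n$. Hence $\kappa$ has an inverse $\kappa'$ modulo $\Phi$. Put
$$c_1=K+(c_0^{\kappa'}\bmod K),\qquad c=c_1^\kappa.$$
Then $c\equiv c_0\pmod K$, and each prime power in its factorization is at least $2^\kappa>CK$. The value of $\kappa$ is polynomially bounded, so $c$ has polynomial length. ∎

**Theorem 2 (four stations).** *Fix $N\ge4$ and a rational $\rho\in(0,1]$. The decision problem is NP-complete for $N$ stations that all have budget $\rho$. In particular, it is NP-complete for four stations without energy constraints.*

Appendix B gives the instance and the full proof.

## VII. Exact Schedulers

The next two theorems show that the station counts 3 and 4 cannot be lowered, for arbitrary budgets and for $\rho=1$ respectively, unless P = NP. All proofs for this section are in Appendix C.

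**Theorem 3 (two stations).** *Let $\theta=d_1+d_2$. For any weights, one of the following feasible period vectors is optimal:*

1. *$\theta\,(\lceil m_1/\theta\rceil,\ \lceil m_2/\theta\rceil)$;*
2. *if $m_1\ge\theta$, the vector $(m_1,rm_1)$, where $r$ is the least fraction that is at least $m_2/m_1$ and has denominator at most $m_1/\theta$;*
3. *the previous candidate with the stations exchanged.*

*The candidates can be computed in $O(1+\log(1/\rho_{\min}))$ arithmetic operations, and in polynomial time.*

**Theorem 4 (three stations without floors).** *Let $N=3$, let all $\rho_i=1$, and put $D=d_1+d_2+d_3$. For each station $i$, name the other two $j,\ell$ so that $d_j\le d_\ell$, and put*
$$t_k=\max\{d_i+d_\ell,\ k(d_i+d_j)\},\qquad k^*=\min\Big\{\frac{d_i+d_\ell}{d_i+d_j},\ \sqrt{\frac{a_j}{a_\ell}}\Big\}.$$
*The optimum is attained by $(D,D,D)$ or by one of the at most six feasible vectors*
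$$(T_i,T_j,T_\ell)=t_k\Big(1,\ 1+\frac1k,\ k+1\Big),\qquad k\in\{\max(1,\lfloor k^*\rfloor),\ \lceil k^*\rceil\}.$$

**Example 3.** The running example of [1] has $d_i=4$ and $a=(4,1,\frac12)$. Its floors $m_i=8$ already follow from Lemma 1(a), so Theorem 4 applies. The optimum is $(8,16,16)$, with cost 56. The schedule computed in [1] costs 64, and the relaxation bound is 55.3.

**Theorem 5 (any fixed $N$).** *The optimum is attained, and the decision problem belongs to NP. Let*
$$H=\frac{\sum_ia_i}{\min_ia_i}\cdot\max\Big\{N,\frac1{\rho_{\min}}\Big\}.$$
*For each fixed $N$, an optimal schedule can be computed in time $H^{2N-2}\,\mathrm{poly}(L)$.*

Unless P = NP, neither factor of $H$ can be dropped from this bound in general. The first factor is constant in Theorem 1, and the second is constant in Theorem 2.

## VIII. Conclusion

Unless P = NP, polynomial-time exact TWT scheduling ends at two stations with arbitrary energy budgets, and at three stations without energy constraints. The obstacle is the arithmetic of strict periodicity, and it is present even when the channel is almost idle.

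The hard instances use far more precision than a deployed network does. Theorem 5 shows that this is unavoidable for a fixed number of stations, so the lower bounds describe how exact methods must scale with the data.

Three questions remain open. *Equal durations:* both reductions use SPs of very different lengths, and we do not know whether a fixed number of equal-length stations is hard. *A common budget:* three stations with a common $\rho<1$ given in the input are covered by neither Theorem 1 nor Theorem 4. *The exponent:* we do not know whether Theorem 5 can be improved to $f(N)\,\mathrm{poly}(H,L)$.

## References

[1] H. Wang, B. Sheng and X. Zhang, "Age-optimal Target Wake Time: Provably good wake schedules for energy-constrained Wi-Fi status updating," MSWiM 2026; arXiv:2608.21596.

[2] S. Kaul, R. Yates and M. Gruteser, "Real-time status: How often should one update?" IEEE INFOCOM, 2012.

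[3] J. Korst, E. Aarts, J. K. Lenstra and J. Wessels, "Periodic multiprocessor scheduling," PARLE, 1991.

[4] J. Korst, E. Aarts and J. K. Lenstra, "Scheduling periodic tasks," *INFORMS J. Comput.* 8, 1996.

[5] A. Bar-Noy, R. Bhatia, J. Naor and B. Schieber, "Minimizing service and operation costs of periodic scheduling," *Math. Oper. Res.* 27, 2002.

[6] T. Jacobs and S. Longo, "A new perspective on the windows scheduling problem," arXiv:1410.7237.

[7] Z. Brakerski, A. Nisgav and B. Patt-Shamir, "General perfectly periodic scheduling," *Algorithmica* 45, 2006.

[8] R. Kleinberg and A. Mishra, "NP-hardness and a PTAS for the pinwheel problem," arXiv:2604.13974.

[9] Y. Kobayashi, B. Lin and J. Swernofsky, "Dense pinwheel packing is strongly NP-complete," arXiv:2609.20075.

[10] C. A. Glass, "Feasibility of scheduling lot sizes of three products on one machine," *Management Sci.* 38(10), 1992.

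[11] A. S. Schulz and C. Telha, "Integer factorization: Why two-item joint replenishment is hard," *Oper. Res.* 72, pp. 1192–1202, 2024.

[12] K. Manders and L. Adleman, "NP-complete decision problems for binary quadratics," *J. Comput. Syst. Sci.* 16, 1978.

[13] K. Jansen, K.-M. Klein and A. Lassota, "The double exponential runtime is tight for 2-stage stochastic ILPs," arXiv:2008.12928.

[14] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, 1972.

[15] R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.* 63, 2001.

[16] H. W. Lenstra, Jr., "Integer programming with a fixed number of variables," *Math. Oper. Res.* 8, 1983.

## Appendix A. Proofs for the three-station reduction

### Proof of Lemma 3

Put $\Lambda=(n+1)(\Gamma+2)V$. Let $q_j$ be the least power of the $j$th prime $\pi_j$ that is at least $\Lambda$. Define
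$$K=\prod_jq_j,\qquad \Delta=\frac{(n+1)K}{\Lambda}=\frac K{(\Gamma+2)V},\qquad\sigma_0=\lfloor K\tau/V\rfloor.$$
The size bounds follow from $\Lambda\le q_j<\pi_j\Lambda$.

Choose $\beta_j\in\{\lfloor q_jv_j/V\rfloor,\ \lfloor q_jv_j/V\rfloor+1\}$ not divisible by $\pi_j$. Then $|\beta_j/q_j-v_j/V|\le1/\Lambda$. For $I\subseteq\{1,\dots,n\}$ put
$$h_I=\sum_{j\in I}\beta_jK/q_j,\qquad v(I)=\sum_{j\in I}v_j,$$
and let $h=h_{\{1,\dots,n\}}$. Modulo $q_j$ we have $h\equiv\beta_jK/q_j$, which is a unit. So we may set $c_0=-h^{-1}\bmod K$.

The numbers $s$ and $cs+1$ are coprime. Hence $s$ is a root exactly when, for each $j$, either $s\equiv0$ or $s\equiv h\pmod{q_j}$. By the Chinese remainder theorem, the roots are exactly the integers congruent to some $h_I$ modulo $K$. Moreover,
$$\Big|h_I-\sigma_0-\frac{K(v(I)-\tau)}V\Big|\le\frac{nK}\Lambda+1\le\Delta.$$

If $v(I)=\tau$, the root $h_I+\sigma-\sigma_0$ is within $\Delta$ of $\sigma$. Otherwise $0<|v(I)-\tau|<V$, so $K(v(I)-\tau)/V$ is at distance at least $K/V=(\Gamma+2)\Delta$ from $K\mathbb Z$. Every root congruent to $h_I$ is then at distance at least $(\Gamma+1)\Delta$ from $\sigma$. ∎

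### Proof of Lemma 4

The choice of parameters gives
$$c\ge40,\qquad M\ge80,\qquad \sigma\ge4KM,\qquad X>4M^2\ge320M.$$

*Part (a).* Since $\Delta\le K$, we have $s\ge\sigma/2$ and $\sigma\le s+K\le2\sigma$. Define
$$x=\frac{X^2}{cs+1},\qquad z=\frac{Kx}{s+K},\qquad y=x-z,\qquad T=(X^2,\ X^2-z,\ sx).$$
Three divisibilities hold.

- The number $x$ divides $T_1=(cs+1)x$ and $T_3=sx$.
- The number $y$ divides $T_3=(s+K)y$ and $T_2=cT_3+y$.
- The number $z$ divides $T_1$ and $T_2$, because $T_1/z=(cs+1)(s+K)/K$ and $s$ is a root.

Next,
$$|T_3-\sigma X|=\frac{X|s-\sigma|}{cs+1}\le2\Delta,\qquad |x-X|=c\,|T_3-\sigma X|\le2M.$$
Also $|X-c(s+K)|=|c(\sigma-s)+1-M|\le2M$. Therefore
$$|z-M|=\frac{K\,|x-c(s+K)|}{s+K}\le\frac{4KM}\sigma\le1.$$
This proves $\|T-P\|_\infty\le2\Delta$. It also gives
$$g_{12}\ge M-1\ge d_1+d_2+2,\qquad g_{13},\,g_{23}\ge X-4M\ge d_1+d_2+d_3+3.$$
Lemma 1(c) completes the proof.

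For Remark 1, note that all three periods are multiples of $g=x/(s+K)$. The largest multiplier is $(cs+1)(s+K)\le4\sigma X\le X^2$.

*Part (b).* Write $T=P+e$ and put
$$x=T_1-cT_3=X+e_1-ce_3,\qquad z=T_1-T_2=M+e_1-e_2,\qquad y=T_2-cT_3=x-z.$$
Since $|e_i|\le K$,
$$|x-X|\le2M,\qquad|z-M|\le2K\le M/20,\qquad|y-X|\le4M.$$
Thus $0.9X\le x,y\le1.1X<2d_3$ and $0<z<2d_2$. By Lemma 1(b), $x=g_{13}$, $y=g_{23}$ and $z=g_{12}$. In particular,
$$s=\frac{T_3}x\qquad\text{and}\qquad k=\frac{T_3}y-\frac{T_3}x=\frac{sz}y$$
are integers. Direct substitution gives
$$|s-\sigma|=\frac{|Xe_3-\sigma e_1|}x\le\frac{R(X+\sigma)}{0.9X}\le2R.$$

Hence $s\le2\sigma$ and $|cs-X|\le2M+1$, so $|cs-y|\le7M$. Using $M=cK$,
$$|k-K|=\frac{|s(z-M)+K(cs-y)|}y\le\frac{4\sigma K+7KM}{0.9\,c\sigma}\le\frac{5K}{0.9\,c}<1.$$
So $k=K$. It follows that $y=sx/(s+K)$ and $z=Kx/(s+K)$. Finally, $T_1=(cs+1)x$ and $z\mid T_1$, so $(cs+1)(s+K)/K$ is an integer. Thus $s$ is a root. ∎

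## Appendix B. Proof of Theorem 2

### The instance

Let $\nu=N-3$. Apply Lemma 3 with $\Gamma=100$ and Lemma 5 with $C=22\nu^2$. Put
$$M=cK,\qquad E=c\Delta,\qquad\eta=E/M.$$
Then $E\ge2$, $\eta\le1/100$ and $M\ge200$. Choose the least $\sigma\equiv\sigma_0\pmod K$ for which $S:=c\sigma\ge\max(10M^2,1/\rho)$. Put
$$A=S(S+M+1),\qquad d=(M-\eta)/2,\qquad Y=A-d.$$

There are three short stations and $\nu$ long ones.

| Station | Duration | Weight | Reference period |
|---|---|---|---|
| 1 | $d$ | $3M$ | $F_1=A$ |
| 2 | $d$ | $M$ | $F_2=F_1+2d$ |
| 3 | $d_3=S-3E-d$ | $1$ | $F_3=F_2+d+d_3$ |
| $4,\dots,N$ | $Y$ | $cE/(\nu^2S^4)$ | – |

Note that $M/3\le d\le M/2$, $S-M\le d_3\le S$ and $Y\ge S^2$. The cost threshold is
$$B=3MF_1+MF_2+F_3+11E.$$
All these numbers have polynomial length.

### A yes-instance gives a schedule

Let $s$ be a root with $|s-\sigma|\le\Delta$, and put $u=cs$. Then $|u-S|\le E$ and $M\mid u(u+1)$. Define
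$$x=\frac Au,\qquad z=\frac{Mx}{u+M+1},\qquad y=x-z,\qquad(T_1,T_2,T_3)=(A,\ A+z,\ A+x).$$
We have
$$T_1=ux,\qquad T_2=(u+M)y,\qquad T_3=(u+1)x=(u+M+1)y,\qquad\frac{T_1}z=\frac{u(u+M+1)}M.\tag{4}$$
The last quotient is an integer. Hence $g_{13}\ge x$, $g_{23}\ge y$ and $g_{12}\ge z$.

*Estimates.* The ratio $z/M$ is the product of $S/u$ and $(S+M+1)/(u+M+1)$. Each factor is within $2E/S$ of 1, so
$$|z-M|\le5ME/S\le\eta.$$
Also $|x-(S+M+1)|=(S+M+1)|S-u|/u\le2E$, and therefore $|y-S|\le3E$. Consequently
$$z\ge2d,\qquad y\ge d+d_3,\qquad x=y+z\ge2d+d_3,$$
$$0\le T_2-F_2\le2\eta,\qquad0\le T_3-F_3\le7E.$$

*Long stations.* Since $c$ divides both $u$ and $u+M$, (4) shows that
$$Z=\frac{T_3\,u(u+M)}c=\frac{A(u+1)(u+M)}c\le\frac{2S^4}c$$
is a common multiple of $T_1,T_2,T_3$. Give every long station the period $\nu Z$.

Place stations $4,1,2,3$ back to back in this order. The conditions of Lemma 1(c) among the short stations were just verified. Those involving station 4 are
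$$T_1\ge Y+d,\qquad T_2\ge Y+2d,\qquad T_3\ge Y+2d+d_3,$$
and they follow from $T_i\ge F_i$. Shift the remaining long stations by $Z,2Z,\dots,(\nu-1)Z$ relative to station 4. They avoid the short stations by periodicity, and the long stations avoid each other because $Z\ge Y$.

*Budgets and cost.* Each short station has duty cycle at most $S/A\le1/S$. Each long station has duty cycle at most $A/Z\le2c/S^2\le1/S$. Since $1/S\le\rho$, the schedule is feasible. Its cost exceeds $3MF_1+MF_2+F_3$ by at most $2\eta M+7E+2E=11E$, as required.

### A schedule gives a yes-instance

Take a feasible schedule of cost at most $B$. With $e_i=T_i-F_i$ for $i\le3$,
$$3Me_1+Me_2+e_3+a_4T_4\le11E.\tag{5}$$

*Step 1: the reference periods act as floors.* Lemma 1(a), applied with station 4, gives $T_i\ge Y+d_i$ for $i\le3$. Thus
$$e_1\ge0,\qquad e_2\ge-2d,\qquad e_3\ge-4d.$$
If $e_1\ge d$, the left side of (5) would be at least $(M-4)d>11E$. So $e_1<d$, that is, $T_1<d_1+d_2+d_4$. Lemma 2 gives $T_2\ge T_1+2d$, or $e_2\ge e_1$.

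Now (5) gives $Me_2\le11E+4d\le3M$. Hence $T_2\le Y+3d+3<d_2+d_3+d_4$, and Lemma 2 gives $e_3\ge e_2$. All terms of (5) are therefore nonnegative, and
$$0\le e_1\le e_2\le11\eta,\qquad e_2\le e_3\le11E,\qquad T_4\le11\nu^2S^4/c.\tag{6}$$

*Step 2: the short stations solve a congruence.* Put $z=T_2-T_1$, $y=T_3-T_2$ and $x=T_3-T_1$. By (6),
$$|z-M|\le10\eta\le0.1,\qquad|y-S|\le8E,\qquad|x-(S+M+1)|\le9E.$$
In particular $0<z<4d$, $S/2\le y<x$ and $S\le x\le S+2M<2d_3$. Lemma 1(b) gives $z=g_{12}$, $y=g_{23}$ and $x=g_{13}$. So
$$u=\frac{T_1}x\qquad\text{and}\qquad k=\frac{T_3}y-\frac{T_3}x=\frac{(u+1)z}y$$
are integers. We have
$$|u-S|=\frac{|S(S+M+1-x)+e_1|}x\le10E.$$
Thus $|u+1-y|\le19E\le M$, and
$$|k-M|\le|z-M|+\frac{z\,|u+1-y|}y\le0.1+\frac{4M^2}S<1.$$
Hence $k=M$, and all identities in (4) hold. Since $z\mid T_1$, we get $M\mid u(u+1)$.

*Step 3: the long station forces $c\mid u$.* Each short period is at most $Y+2S<2Y$. By Lemma 1(b), each divides $T_4$.

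The fractions $T_3/T_1=(u+1)/u$ and $T_3/T_2=(u+M+1)/(u+M)$ are in lowest terms. So the integer $T_4/T_3$ is divisible by both $u$ and $u+M$. Since $T_3\ge S^2$, $u\ge S/2$ and $u+M\ge S$,
$$T_4\ge\frac{T_3\,u(u+M)}{\gcd(u,M)}\ge\frac{S^4}{2\gcd(u,M)}.$$
With (6), this gives $M/\gcd(u,M)\le22\nu^2K$.

Suppose a prime divides $c$ but not $u$. Its full power in $c$ then divides $M/\gcd(u,M)$, contradicting Lemma 5. So every prime factor of $c$ divides $u$, and $\gcd(c,u+1)=1$. From $cK\mid u(u+1)$ we conclude that $c\mid u$.

The integer $s=u/c$ satisfies $K\mid s(cs+1)$ and $|s-\sigma|\le10E/c=10\Delta$. By Lemma 3, the Subset Sum instance is a yes-instance. ∎

## Appendix C. Proofs for the exact schedulers

### Proof of Theorem 3

By Lemma 1, the feasible period vectors are exactly the vectors $g(p,q)$ with positive integers $p,q$ and
$$g\ge\theta,\qquad gp\ge m_1,\qquad gq\ge m_2.$$
Each candidate has this form. Given any such vector, decrease $g$ until one inequality is tight.

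- If $g=\theta$, the vector is coordinatewise at least candidate 1.
- If $gp=m_1$, then $p\le m_1/\theta$ and $q/p\ge m_2/m_1$, so the vector is coordinatewise at least candidate 2.
- The case $gq=m_2$ is symmetric.

The fraction $r$ is found by the classical mediant search. Let $\alpha=m_2/m_1$. Maintain fractions $q_0/p_0<\alpha\le q_1/p_1$ with $q_1p_0-q_0p_1=1$, starting from the integers $\lceil\alpha\rceil-1$ and $\lceil\alpha\rceil$. Every fraction strictly between them has denominator at least $p_0+p_1$. While $p_0+p_1\le m_1/\theta$, replace the appropriate end by $(q_0+q_1)/(p_0+p_1)$. At termination, $r=q_1/p_1$.

A maximal run of replacements of the same end can be performed with $O(1)$ arithmetic operations, including integer division. Two consecutive runs at least double $\min(p_0,p_1)$. Since $m_1/\theta\le1/\rho_1$, there are $O(1+\log(1/\rho_1))$ runs, all on numbers of polynomial length. ∎

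### Proof of Theorem 4

*Feasibility.* The vector $(D,D,D)$ is feasible. For any integer $k\ge1$, the displayed vector has
$$g_{\ell i}=t_k\ge d_\ell+d_i,\qquad g_{ij}=t_k/k\ge d_i+d_j,\qquad g_{\ell j}=t_k+t_k/k\ge D.$$
Lemma 1(c) applies in the order $\ell,i,j$.

*Optimality.* A schedule with all periods at least $D$ costs no less than $(D,D,D)$. Otherwise, some station has $T_i<D<2(d_i+d_\ell)$. Lemma 1(b) then gives $T_\ell=hT_i$ for an integer $h$.

Write $T_j/T_i=p/q$ in lowest terms. Lemma 2 gives $p\ge q+1$, $h\ge2$ and $p/q\ge1+1/(h-1)$. Put $k=\min(q,h-1)$. Then
$$T_j\ge(1+1/k)\,T_i,\qquad T_\ell\ge(k+1)\,T_i.$$
Lemma 1(a) gives $T_i\ge d_i+d_\ell$ and $T_i=qg_{ij}\ge k(d_i+d_j)$, so $T_i\ge t_k$. The schedule is therefore coordinatewise at least the displayed vector for this $k$.

That vector costs
$$t_k\,(a_i+a_j+a_\ell+a_j/k+a_\ell k).$$
For real $0<k\le(d_i+d_\ell)/(d_i+d_j)$, the factor $t_k$ is constant, and the second factor is convex with unconstrained minimizer $\sqrt{a_j/a_\ell}$. Beyond that range, the cost is a polynomial in $k$ with positive coefficients. So the cost decreases up to $k^*$ and increases afterwards, and the best positive integer is one of the two listed. ∎

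### Proof of Theorem 5

Number the stations so that $d_1$ is the largest duration. A common period of $d_1\max\{N,1/\rho_{\min}\}$ is feasible. Every feasible schedule that costs no more has $T_i\le Hd_1$ for all $i$. Since $g_{1i}\ge d_1$ for $i\ge2$, each ratio $r_i=T_i/T_1$ has numerator and denominator at most $H$. This leaves at most $H^{2N-2}$ ratio vectors.

Fix one of them, and let $\gamma_{ij}$ be the gcd of the rationals $r_i$ and $r_j$. Put $\lambda=1/T_1$ and $\psi_i=\lambda\phi_i$. Reducing each offset modulo its period, we may assume $0\le\psi_i\le r_i$. By Lemma 1, feasibility means that $\lambda m_i\le r_i$ for all $i$, and that there are integers $k_{ij}$ with
$$\lambda d_i\le\psi_j-\psi_i-k_{ij}\gamma_{ij}\le\gamma_{ij}-\lambda d_j\qquad(i<j).$$
The cost is $(\sum_ia_ir_i)/\lambda$, so we maximize $\lambda\ge0$.

This is a mixed-integer linear program with $\binom N2$ integer variables, bounded by $|k_{ij}|\le1+(r_i+r_j)/\gamma_{ij}$. Its feasible set is compact, so its maximum is attained. Mixed-integer linear programs with a fixed number of integer variables are solvable in polynomial time [16]. Taking the best result over all ratio vectors proves the time bound.

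Finally, the $r_i$ and $k_{ij}$ of an optimal schedule have polynomial length. Given these, the condition $J\le B$ is checked by linear programming, so the decision problem belongs to NP. ∎
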